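# The Price of Ties: Prior-Averaged Sample Complexity for Linear Bandits on Continuous Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a linear bandit with a Gaussian prior and a compact arm set. We ask how many samples are needed, on average, before some arm is $\epsilon$-optimal with posterior probability $1-\delta$. We show that instance-dependent theory does not settle this question. At high confidence the answer has order $\log(1/\delta)/\epsilon$ on every arm set. For a class containing all semialgebraic sets, we find the exact constant. It is the sum of a curvature term and a tie term, which comes from instances of total prior probability $O(\epsilon)$. The tie term undergoes a phase transition governed by $s=\delta\log(1/\delta)\log(1/\epsilon)$. For semialgebraic sets it disappears when $s\to\infty$. For finite sets, polytopes and circular arcs, it is multiplied by exactly $e^{-4s}$, however $\epsilon$ and $\delta$ tend to zero. All lower bounds hold for arbitrary sampling, stopping and recommendation rules.

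## 1. Introduction

Takemori et al. (2025) study $\epsilon$-best arm identification on a compact set $\mathcal X\subset\mathbb R^d$, with the reward vector $\theta$ drawn from a Gaussian prior. Their learner stops when the posterior probability of misidentification is at most $\delta$. They show that the best decay rate of this probability is determined by an objective $\tau^*_{\mathcal X}(\theta;\zeta)$, where $\zeta$ is the limiting recommendation. Write $\tau_\epsilon(\theta)$ for its infimum over $\epsilon$-optimal $\zeta$, and $\lambda$ for the noise variance. The rate suggests that instance $\theta$ costs $2\lambda\log(1/\delta)\,\tau_\epsilon(\theta)$ samples.

The model includes a prior, so a learner can ask for the expected cost before the experiment starts. *What is the prior mean of $\tau_\epsilon$, and does it give the least expected stopping time $N(\epsilon,\delta)$?*

There are two obstacles. (i) As $\epsilon\to0$, the functions $\epsilon\tau_\epsilon$ need not be uniformly integrable, so their limit at almost every instance can miss most or all of the mean. (ii) The missing part lies on instances that may be much rarer than $\delta$. A posterior guarantee does not force a learner to pay for such instances.

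The arcs used in the experiments of Takemori et al. (2025) illustrate our answer. For an arc of the unit circle of length at least $\pi$, and for $\epsilon,\delta\to0$ in any manner,
$$N(\epsilon,\delta)=\frac{\lambda\log(1/\delta)}{2\sqrt{2\pi}\,\epsilon}\Big(\text{arc length}+4e^{-4s}\cdot\text{chord length}+o(1)\Big),\qquad s:=\delta\log\tfrac1\delta\,\log\tfrac1\epsilon. \tag{1}$$

Our contributions are as follows. All proofs are in Appendix A.

1. **The prior mean of the objective.** On every compact arm set, $\mathbb E\tau_\epsilon=\Theta(1/\epsilon)$. Under a regularity condition satisfied by all semialgebraic sets, $2\epsilon\,\mathbb E\tau_\epsilon\to\mathcal C+\mathcal T$, with an explicit curvature term $\mathcal C$ and tie term $\mathcal T$ (Theorem 4.2).
2. **A phase transition.** For semialgebraic sets, the normalized sample complexity tends to $\mathcal C+\mathcal T$ when $\delta\le\epsilon^2$, and to $\mathcal C$ when $s\to\infty$. If the ties lie in countably many hyperplanes, as they always do in the plane, they are paid for in full exactly when $s\to0$ (Theorem 6.1 and Corollary 6.2).
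3. **The exact crossover.** If all ties are between corners, the normalized sample complexity is $\mathcal C+e^{-4s}\mathcal T+o(1)$. A strategy that computes only two designs comes arbitrarily close to it (Section 5).

## 2. Related Work

For general continuous arm sets, the guarantees of Bhat & Amballa (2022) and Maiti et al. (2026) are worst-case and scale as $\epsilon^{-2}$. Jedra & Proutiere (2020) obtain the order $\log(1/\delta)/\epsilon$ on the sphere. For finitely many arms, Jourdan & Degenne (2022) optimize the recommendation and identify the characteristic time, which is $2\lambda\tau_\epsilon$ in our notation. That work, like Takemori et al. (2025), fixes $\theta$ and $\epsilon$. Wilson (2024) studies the posterior $(\epsilon,\delta)$ rule in Bayesian optimization and proves that it terminates.

The closest geometric work is Ota (2026), who proves sharp moment bounds for near-maximizers of Gaussian processes. Integrating his radius bound over the tolerance gives $\mathbb E\tau_\epsilon=O(1/\epsilon)$. He also derives the limiting ellipsoid of near-maximizers from Alexandrov's theorem, and observes that an interval and its endpoints have different moment constants. Our almost-everywhere limit, Lemma 4.1(a), is the same use of Alexandrov's theorem, and we do not claim it as new. To identify the mass that this limit misses, we prove a localized inequality by the classical Riccati method for Hardy inequalities.

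The prior density of ties is known to govern finite-armed Bayesian problems, both for simple regret (Komiyama et al., 2021) and for exact identification with prior-averaged error (Jang et al., 2024; Huang et al., 2026; Russo & Pacchiano, 2026). Those criteria allow the learner to give up on close instances. Here every run must end with a posterior guarantee.

It is classical that a standardized random walk eventually crosses any fixed level (Anscombe, 1954; Darling & Erdős, 1956; Breiman, 1967). This effect produces the factor $e^{-4s}$ in our upper bound. We prove that no adaptive strategy gains more. To our knowledge, neither the constant $\mathcal C+\mathcal T$ nor the crossover has appeared before.

## 3. Problem Formulation

**Reward Model.** Let $d\ge2$, and let $\mathcal X\subset\mathbb R^d$ be compact and span $\mathbb R^d$. Draw $\theta\sim\mathcal N(0,I)$. Playing $x_t$ returns $y_t=\theta\cdot x_t+\omega_t$, with independent noise $\omega_t\sim\mathcal N(0,\lambda)$. Given the history $\mathcal F_t$, which includes any internal randomness, the posterior $P_t$ is $\mathcal N(\mu_t,\Lambda_t^{-1})$, where
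$$\Lambda_t=I+\lambda^{-1}\sum_{j\le t}x_jx_j^\top,\qquad \mu_t-\theta=\Lambda_t^{-1}\Big(\lambda^{-1}\sum_{j\le t}\omega_jx_j-\theta\Big). \tag{2}$$

**Objective of the Learner.** Put $h(\theta)=\max_{x\in\mathcal X}\theta\cdot x$ and $\Delta_\theta(x)=h(\theta)-\theta\cdot x$. An arm $\zeta$ is $\epsilon$-optimal on the open convex set $G(\zeta)=\{\theta:\Delta_\theta(\zeta)<\epsilon\}$.

A strategy consists of a sampling rule, an almost surely finite stopping time $T$, and an $\mathcal F_T$-measurable arm $\zeta$ with $P_T(G(\zeta))\ge1-\delta$ almost surely. We define
$$N(\epsilon,\delta)=\inf_{\text{strategies}}\mathbb E T,\qquad \bar N=\frac{\epsilon\,N(\epsilon,\delta)}{\lambda\log(1/\delta)}.$$

**Curvature and Ties.** The distributional Hessian $\nabla^2h$ is a positive semidefinite matrix-valued measure. Let $H$ be the density of its absolutely continuous part. By Alexandrov's theorem (Evans & Gariepy, 2015, Chapter 6), $h$ has a second-order Taylor expansion with Hessian $H(\theta)$ at almost every $\theta$.

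The *tie set* $J$ is the jump set of $\nabla h$. At $\theta_0\in J$ the two one-sided limits $x^\pm$ are arms, every optimal arm lies in $[x^-,x^+]$, and
$$h(\theta_0+v)-\max_\pm x^\pm\cdot(\theta_0+v)=o(|v|). \tag{3}$$
Write $a=x^+-x^-$, and let $dA$ be $(d-1)$-dimensional Hausdorff measure. Up to a null set, $J$ is covered by countably many Lipschitz graphs and has normal $a/|a|$. On $J$, the measure $\nabla^2h$ equals $aa^\top|a|^{-1}dA$ (Ambrosio et al., 2000, Theorems 3.77–3.78). Let $\gamma(\theta_0)\in[1,\infty]$ be the supremum of the exponents $q$ for which the left side of (3) is $O(|v|^q)$.

We call $\mathcal X$ *tame* if $\nabla^2h$ has no singular part outside $J$. Semialgebraic sets are tame and have $\gamma>1$ on $J$. Indeed, $h$ is then $C^2$ outside a closed semialgebraic set of dimension less than $d$, and such a set carries no Cantor part (Ambrosio et al., 2000, Proposition 3.92). Moreover, a semialgebraic function that is $o(r)$ is $O(r^q)$ for some $q>1$.

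We call the ties *straight* if countably many hyperplanes through the origin cover $J$. This always holds for $d=2$, because a planar convex set has countably many edges.

A *corner* is an arm that is optimal on a nonempty open set. There are countably many corners. Two corners $x^\pm$ are both optimal on a convex cone $\Sigma\subset a^\perp$, which we call a *facet* if it has dimension $d-1$. Let $J_0\subset J$ be the union of the relative interiors of the facets. By convexity, $h(\theta)=\max_\pm x^\pm\cdot\theta$ near each point of $J_0$, so $\gamma=\infty$ there.

**Notation.** Let $\varphi$ and $\phi$ be the standard normal densities on $\mathbb R^d$ and $\mathbb R$, and let $\Phi$ be the normal distribution function. Put $z=\Phi^{-1}(1-\delta)$. As $\delta\to0$,
$$z^2\sim2\log(1/\delta),\qquad z\phi(z)\log(1/\epsilon)\sim2s. \tag{4}$$
Let $\mathcal V$ be the set of positive definite matrices $\mathbb E_{x\sim\pi}[xx^\top]$ with $\pi$ a distribution on $\mathcal X$. Fix a basis $b_1,\dots,b_d\in\mathcal X$, and put $V_0=d^{-1}\sum_i b_ib_i^\top$ and $R=\max_{\mathcal X}|x|$. Elfving's theorem (Elfving, 1952) states that
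$$\|a\|_{\mathcal X}:=\inf_{V\in\mathcal V}\|a\|_{V^{-1}}=\max\{a\cdot b:\ |x\cdot b|\le1\text{ for all }x\in\mathcal X\}. \tag{5}$$
We write $P_\theta$ and $\mathbb E_\theta$ for conditioning on $\theta$. Positive constants $c,C$ never depend on $\epsilon$ or $\delta$.

## 4. The Objective under the Prior

### 4.1. Two Scales

The objective of Takemori et al. (2025), optimized over the recommendation, is
$$\tau(\theta)=\tau_\epsilon(\theta)=\inf_{\zeta:\,\Delta_\theta(\zeta)<\epsilon}\ \inf_{V\in\mathcal V}\ \sup_{\xi\in\mathcal X}\frac{\|\zeta-\xi\|^2_{V^{-1}}}{(\epsilon+\theta\cdot(\zeta-\xi))^2}.$$
Define $e(H)=\inf_{V\in\mathcal V}\lambda_{\max}(V^{-1}H)$. At a tie, with the convention $1/0=\infty$, define
$$D(u)=\max_{p\in[0,1]:\ x^+-pa\in\mathcal X}\ \min\Big\{\frac1p-u,\ \frac1{1-p}+u\Big\},\qquad \kappa=\int_{\mathbb R}\frac{du}{D(u)^2}.$$
If only the endpoints of $[x^-,x^+]$ are arms, then $D(u)=1+|u|$ and $\kappa=2$. If the whole segment consists of arms, then $D(u)=1+\sqrt{1+u^2}$ and $\kappa=4/3$. Every other case lies between these two.

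**Lemma 4.1** (Local limits). *As $\epsilon\to0$:*

*(a) $2\epsilon\,\tau(\theta)\to e(H(\theta))$ for almost every $\theta$.*

*(b) $\epsilon^2\tau(\theta_0+\epsilon w)\to\|a\|_{\mathcal X}^2/D(a\cdot w)^2$ for every $\theta_0\in J$ and $w\in\mathbb R^d$.*

### 4.2. The Prior Mean

Part (b) describes a layer of width $\epsilon$ on which $\tau$ has order $\epsilon^{-2}$. This leads to the definitions
$$\mathcal C=\mathbb E\,e(H(\theta)),\qquad d\mathsf t=2\kappa\,\frac{\|a\|_{\mathcal X}^2}{|a|}\,\varphi\,dA\ \text{ on }J,\qquad \mathcal T=\mathsf t(J),\qquad \mathcal T_0=\mathsf t(J_0).$$
These constants are finite, because the Hessian of the Lipschitz convex function $h$ has uniformly bounded mass on unit balls.

**Theorem 4.2** (Prior mean of the objective). *For every compact arm set, $c/\epsilon\le\mathbb E\tau_\epsilon\le C/\epsilon$ for $\epsilon\le1$. If $\mathcal X$ is tame, then $2\epsilon\,\mathbb E\tau_\epsilon\to\mathcal C+\mathcal T$.*

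## 5. A Two-Window Algorithm

Lemma 4.1 singles out two time scales: $S_1=z^2/\epsilon$ for curvature and $S_2=z^2/\epsilon^2$ for ties. Algorithm 1 computes one design at each scale and otherwise cycles through the basis. It checks for stopping in every round, which is what lowers the cost of ties.

The complement of $G(\zeta)$ is the union of the half-spaces $\{\theta:\theta\cdot(\xi-\zeta)\ge\epsilon\}$. Therefore
$$\rho(\theta):=\tau(\theta)^{-1/2}=\sup_{\zeta\in\mathcal X,\ V\in\mathcal V}\operatorname{dist}_V\big(\theta,G(\zeta)^c\big), \tag{6}$$
where $\operatorname{dist}_V$ is distance in the norm $\|\cdot\|_V$.

**Algorithm 1.** The inputs are $\alpha,\eta\in(0,1)$. Window $i\in\{1,2\}$ consists of the rounds in $(\eta S_i,S_i/\eta]$. The windows are disjoint for small $\epsilon$.

1. Outside the windows, play $b_j$ in round $t$, where $j\equiv t\pmod d$.
2. At the start of a window, with current posterior mean $\mu$, choose $(\zeta',V)$ such that $\operatorname{dist}_V(\mu,G(\zeta')^c)\ge(1-\alpha)\rho(\mu)$.
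3. Represent $(1-\alpha)V+\alpha V_0$ by a distribution $\pi$ with at most $k=d^2+1$ atoms. During the window, play the atom $x$ whose number of plays in this window, divided by $\pi(x)$, is smallest.
4. After every round, stop and recommend $\zeta$ if some arm $\zeta$ has $P_t(G(\zeta))>1-\delta$.

Carathéodory's theorem provides $\pi$. All choices can be made from countable dense sets, so they are measurable. After $t$ rounds of a window, each atom $x$ has been played at least $(t-k)\pi(x)$ times. Consequently $\Lambda_t\succeq ctI$ for all $t$, where $c$ depends on $\alpha$ but not on $\eta$.

## 6. Prior-Averaged Optimality

### 6.1. Main Result

**Theorem 6.1** (The price of ties). *Let $\mathcal X$ be tame, and let $\epsilon,\delta\to0$ along any sequence.*

*(a) We have*
$$\mathcal C+e^{-4s}\,\mathcal T_0-o(1)\ \le\ \bar N\ \le\ \mathcal C+\int_Je^{-4s(1-1/\gamma)}\,d\mathsf t+o(1). \tag{7}$$
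*With suitable $\alpha$ and $\eta$, Algorithm 1 achieves the upper bound to within any prescribed additive constant.*

*(b) If $\delta\le\epsilon^2$, or if the ties are straight and $s\to0$, then $\bar N\to\mathcal C+\mathcal T$.*

The following consequences are immediate from Theorems 4.2 and 6.1.

**Corollary 6.2** (Crossover and threshold).

1. *If $\mathcal X$ is tame and $\mathcal T_0=\mathcal T$, then $\bar N=\mathcal C+e^{-4s}\mathcal T+o(1)$. This covers finite sets, polytopes and circular arcs.*
2. *If $\mathcal X$ is semialgebraic and $s\to\infty$, then $\bar N\to\mathcal C$.*
3. *If $\mathcal X$ is semialgebraic with straight ties and $\mathcal T>0$, then $N(\epsilon,\delta)\sim2\lambda\log(1/\delta)\,\mathbb E\tau_\epsilon$ if and only if $s\to0$.*

The exponent has a simple interpretation. Near a tie, the standardized posterior gap behaves like a stationary process in $\log t$. It reaches $\pm z$ at rate about $2\delta\log(1/\delta)$, and it has about $2\log(1/\epsilon)$ units of logarithmic time to do so before the cost becomes significant. The product is $4s$.

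For the lower bound, observe that a posterior which stops early puts only its tail on the tie. Most of its mass lies farther away, and the terminal posteriors must average to the prior. This limits how much of the tie layer can be covered at each scale.

### 6.2. Arbitrary Compact Arm Sets

The order of $N$ at high confidence requires no regularity.

**Proposition 6.3.** *For every compact arm set and all sufficiently small $\epsilon,\delta$, we have $N(\epsilon,\delta)\le C\log(1/\delta)/\epsilon$. If also $\delta\le\epsilon^2$, then $N(\epsilon,\delta)\ge c\log(1/\delta)/\epsilon$.*

## 7. Examples

**Arcs.** For an arc of the unit circle of length $\ell\in[\pi,2\pi)$, the norm $\|\cdot\|_{\mathcal X}$ is Euclidean. We have $e(H(\theta))=1/|\theta|$ when $\theta$ points into the arc, and $H=0$ otherwise. Hence $\mathcal C=\ell/(2\sqrt{2\pi})$. The endpoints are corners and tie along one ray, so $\mathcal T=4|a|/(2\sqrt{2\pi})$. This proves (1). On a semicircle with $s\to0$, ties account for the fraction $8/(8+\pi)\approx72\%$ of the expected cost.

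**Cubes.** For both $\{-1,1\}^d$ and $[-1,1]^d$, we have $\mathcal C=0$ and $\|a\|_{\mathcal X}=|a|=2$. Up to $o(1)$, the values of $\bar N$ are respectively
$$\frac{8d}{\sqrt{2\pi}}\,e^{-4s}\qquad\text{and}\qquad\frac{16d}{3\sqrt{2\pi}}\,e^{-4s}.$$
For bounded $s$, allowing the learner to recommend points along the edges saves exactly one third of the samples, although these points are almost surely suboptimal.

## 8. Concluding Remarks

### 8.1. Conclusion

On tame arm sets, the prior mean of the instance-dependent objective splits into curvature and ties. An optimal learner always pays the curvature term. For ties between corners, it pays the fraction $e^{-4s}$ of the tie term.

### 8.2. Limitations and Future Work

For ties that are not between corners, the bounds in (7) do not match when $s$ has a finite positive limit. For ties that are not straight, which requires $d\ge3$, we prove that the full price is paid only when $\delta\le\epsilon^2$. Without tameness we determine only the order. We also make no claim that Steps 2–4 of Algorithm 1 can be computed efficiently.

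## A. Proofs

### A.1. Overview and Basic Facts

Sections A.2–A.4 prove the results of Section 4. Section A.5 proves the upper bounds of Section 6, and Section A.6 proves the lower bounds. By passing to subsequences, we may assume that $s\to s_0\in[0,\infty]$.

We repeatedly use the implication
$$\theta\pm v\in G(\zeta)\quad\Longrightarrow\quad h(\theta+v)+h(\theta-v)-2h(\theta)<2\epsilon. \tag{8}$$
Every $V\in\mathcal V$ satisfies $V\preceq R^2I$. By (6) and (8), $\rho(0)\le C\epsilon$ and $\rho$ is $R$-Lipschitz. For every $\theta$, some $G(\zeta)$ contains the Euclidean ball about $\theta$ of radius
$$r(\theta):=\rho(\theta)/(2R).$$
Conversely, if some $G(\zeta)$ contains a ball of radius $r'$ about $\theta$, then taking $V=V_0$ gives $\rho(\theta)\ge cr'$. An optimal arm allows $r'=\epsilon/(2R)$, so $\tau\le C\epsilon^{-2}$ everywhere.

### A.2. Proof of Lemma 4.1

(a) Fix a point where $h$ has a second-order expansion. If $\ell^2\lambda_{\max}(V^{-1}H)<2$, then for small $\epsilon$ the set $G(\nabla h(\theta))$ contains the $V$-ball of radius $\ell\sqrt\epsilon$ about $\theta$. Hence $\limsup2\epsilon\tau\le e(H)$.

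Conversely, suppose $\rho(\theta)>\ell\sqrt\epsilon$ along a sequence, witnessed by $(\zeta_\epsilon,V_\epsilon)$. We may assume $V_\epsilon\to V$. If $w^\top Vw<\ell^2$, then (8) with $v=\sqrt\epsilon\,w$ gives $w^\top Hw\le2$. Thus $H\preceq2V/\ell^2$. Mixing $V$ with a vanishing proportion of $V_0$ gives $e(H)\le2/\ell^2$.

(b) Put $u=a\cdot w$. For an arm $\zeta=x^+-pa$, (3) gives
$$\epsilon^{-1}\Delta_{\theta_0+\epsilon v}(\zeta)\to\max\{p\,a\cdot v,\ -(1-p)\,a\cdot v\}$$
locally uniformly in $v$. The limit is less than one on the slab $-1/(1-p)<a\cdot v<1/p$. Fitting a compact $V$-ball about $w$ inside this slab, and optimizing over $p$ and $V$, gives $\liminf\rho(\theta_0+\epsilon w)/\epsilon\ge D(u)/\|a\|_{\mathcal X}$.

Conversely, suppose $\rho(\theta_0+\epsilon w)>\ell\epsilon$ along a sequence, and let $b$ attain the maximum in (5). Since $\|b\|_V\le1$ for every $V\in\mathcal V$, there are arms $\zeta_\epsilon$ with $\theta_0+\epsilon(w\pm\ell b)\in G(\zeta_\epsilon)$. As $\theta_0\cdot(x^\pm-\zeta_\epsilon)\ge0$, it follows that $(w\pm\ell b)\cdot(x^\pm-\zeta_\epsilon)\le1$.

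A limit point of $\zeta_\epsilon$ is optimal at $\theta_0$, so it has the form $x^+-pa$. In the limit,
$$p\,(u+\ell\|a\|_{\mathcal X})\le1,\qquad(1-p)(\ell\|a\|_{\mathcal X}-u)\le1.$$
Therefore $\ell\|a\|_{\mathcal X}\le D(u)$. □

### A.3. A Localized Hardy Inequality

For a unit vector $v$, define almost everywhere
$$p_v(\theta)=\max_{\xi\in\mathcal X}\frac{v\cdot(\xi-\nabla h(\theta))}{\epsilon+\Delta_\theta(\xi)}.$$
For $t\ge0$, we have $\theta+tv\in G(\nabla h(\theta))$ whenever $tp_v<1$. By convexity and Section A.1,
$$\tau\le C\sum_{v\in\{\pm e_1,\dots,\pm e_d\}}p_v^2, \tag{9}$$
where $e_1,\dots,e_d$ are the coordinate vectors.

**Lemma A.1.** *Let $M\ge0$, and let $m_v$ be the positive part of the measure $v^\top\nabla^2h\,v-M\,d\theta$. Let $\psi=\chi\sqrt\varphi$, where $\chi:\mathbb R^d\to[0,1]$ is Lipschitz. Then*
$$\epsilon\int\psi^2\big(p_v-\sqrt{M/\epsilon}\big)_+^2\,d\theta\le2\int\psi^2\,dm_v+4\epsilon\int|\nabla\psi|^2\,d\theta.$$

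*Proof.* Let $\tilde h$ and $\tilde m$ be the convolutions of $h$ and $m_v$ with a symmetric, compactly supported mollifier. Then $\tilde h\ge h$ and $0\le\partial_v^2\tilde h\le M+\tilde m$. Put
$$q_\xi=\frac{v\cdot(\xi-\nabla\tilde h)}{\epsilon+\tilde h-\xi\cdot\theta}.$$
Differentiation gives
$$\partial_vq_\xi=q_\xi^2-\frac{\partial_v^2\tilde h}{\epsilon+\tilde h-\xi\cdot\theta}\ge q_\xi^2-\frac{M+\tilde m}\epsilon.$$
Let $Q=(\max_\xi q_\xi-\sqrt{M/\epsilon})_+$, with $\xi$ ranging over a finite subset of $\mathcal X$. This function is bounded and Lipschitz. It satisfies $Q^2\le\tilde m/\epsilon+\partial_vQ$ almost everywhere. On $\{Q>0\}$ this follows from the last display, and on $\{Q=0\}$ the derivative vanishes almost everywhere.

Multiply by $\psi^2$, integrate by parts, and use $2|\psi Q\,\partial_v\psi|\le\frac12\psi^2Q^2+2|\nabla\psi|^2$. This gives
$$\int\psi^2Q^2\le\frac2\epsilon\int\psi^2\tilde m+4\int|\nabla\psi|^2.$$
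Remove the mollification, using Fatou's lemma on the left and dominated convergence on the right. Then increase the finite subset to a dense one. □

### A.4. Proof of Theorem 4.2

**The order.** Lemma A.1 with $M=0$ and $\chi=1$, together with (9), gives $\mathbb E\tau\le C/\epsilon$.

For the lower bound, choose a unit vector $v$ with $h(v)+h(-v)>0$. Fix $S$ so large that, for every $w\perp v$ with $|w|\le1$, the right derivative of $t\mapsto h(w+tv)$ increases by at least some $c>0$ on $[-S,S]$. Starting from $-S$, set $t_{j+1}=t_j+r_j/2$ with $r_j=r(w+t_jv)$, until $S$ is passed. These points stay in a bounded interval.

On $[t_j-r_j,t_j+r_j]$, our convex function differs from an affine function by an amount in $[0,\epsilon]$. Its right derivative therefore increases by at most $3\epsilon/r_j$ between $t_j$ and $t_{j+1}$. Hence $\sum_j1/r_j\ge c/(3\epsilon)$. The Lipschitz property gives $\int_{t_j}^{t_{j+1}}r(w+tv)^{-2}dt\ge1/(8r_j)$. Summing over $j$ and integrating over $w$ proves $\mathbb E\tau\ge c/\epsilon$.

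**Tubes.** A *patch* is a compact set $F_i\subset J$ on which $|a|$ is bounded below, and which lies in a Lipschitz graph over $v_i^\perp$ for some unit vector $v_i$. For a patch in a hyperplane, we take $v_i$ to be its normal and require $a$ to be parallel to $v_i$. By rectifiability and inner regularity, finite disjoint unions $F$ of patches exhaust any Borel subset of $J$ in the finite measure $|a|\varphi\,dA$.

Define the tube $U=\{\theta_0+\epsilon uv_i:\theta_0\in F_i,\ |u|\le L\}$. For small $\epsilon$ and $\Psi\ge0$, the area formula gives
$$\mathbb E[\Psi;U]=\epsilon\sum_i\int_{F_i}\int_{-L}^L(\Psi\varphi)(\theta_0+\epsilon uv_i)\,\frac{|a\cdot v_i|}{|a|}\,du\,dA(\theta_0). \tag{10}$$
By Lemma 4.1(b) and dominated convergence,
$$\lim_{L\to\infty}\lim_{\epsilon\to0}2\epsilon\,\mathbb E[\tau;U]=\mathsf t(F). \tag{11}$$

**Lemma A.2.** *Let $\mathcal X$ be tame and $\beta>0$. There are $K$ and $F$, with $\mathsf t(F)\ge\mathcal T-\beta$, such that for all large $L$,*
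$$\limsup_{\epsilon\to0}\mathbb E[(\epsilon\tau-K)_+;U^c]\le\beta.$$

*Proof.* Given $\beta'>0$, tameness lets us choose $M$ and $F$ so that $\int_{F^c}\varphi\,dm_v\le\beta'$ for each $v$ in (9), and $\mathsf t(F)\ge\mathcal T-\beta$. Take
$$\chi=\min\{1,\operatorname{dist}(\cdot,F)/(L'\epsilon)\}.$$
The set $\{\chi<1\}$ has volume at most $C_FL'\epsilon$ for small $\epsilon$. Thus $\epsilon\int|\nabla\psi|^2\le C\epsilon+C_F/L'$. With $K=CM$, Lemma A.1 and (9) give
$$\limsup\mathbb E[(\epsilon\tau-K)_+;\chi=1]\le C\beta'+C_F/L'.$$

If $L\ge C_FL'$, a point of $\{\chi<1\}\setminus U$ lies within $O(\epsilon)$ of one of the graphs. Its projection lies outside the compact projection of the corresponding patch, but within $O(\epsilon)$ of it. These points have total volume $o(\epsilon)$, so they contribute $o(1)$ because $\epsilon\tau\le C/\epsilon$. Choose $\beta'$ small and then $L'$ large. □

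**The constant.** Since $P(U)\to0$, Lemma 4.1(a) and Fatou's lemma give $\liminf2\epsilon\mathbb E[\tau;U^c]\ge\mathcal C$. Lemma A.2 and bounded convergence give $\limsup2\epsilon\mathbb E[\tau;U^c]\le\mathcal C+2\beta$. Combine these bounds with (11) and let $\beta\to0$. □

### A.5. Upper Bounds

Let $T$ be the stopping time of Algorithm 1. For fixed $c'>0$ and small $\delta$, we have $P(\chi_d^2\ge(1+c')z^2)<\delta$. The algorithm has therefore stopped by round $t$ whenever some $\zeta$ satisfies
$$\operatorname{dist}_{\Lambda_t}(\mu_t,G(\zeta)^c)^2\ge(1+c')z^2. \tag{12}$$

**Lemma A.3.** *With constants independent of $\eta$, we have $T\le CS_2$ surely, and*
$$\mathbb E_\theta T^2\le C\big(z^2\tau(\theta)+1+|\theta|^2\big)^2.$$

*Proof.* The first claim follows from (12), $\Lambda_t\succeq ctI$ and $r(\mu_t)\ge c\epsilon$.

By (2) and the Burkholder inequality,
$$\mathbb E_\theta|\mu_t-\theta|^6\le Ct^{-3}\qquad\text{for }t\ge|\theta|^2. \tag{13}$$
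If $t\ge Cz^2\tau(\theta)$ and $|\mu_t-\theta|\le r(\theta)/2$, then (12) holds. Hence $P_\theta(T>t)\le C(\tau/t)^3$ for $t\ge Cz^2\tau+|\theta|^2$. Summing the tail proves the second claim. □

Together with Theorem 4.2, this proves the upper bound in Proposition 6.3. From now on, put $\lambda'=(1-\alpha)^{-3}\lambda$.

**Lemma A.4.** *Suppose $\theta$ stays bounded and $t^*:=\lambda'z^2\tau(\theta)+2\eta S_i\le S_i/\eta$. Then $P_\theta(T>t^*)\to0$.*

*Proof.* The hypothesis gives $S_i^{-1/2}=O(\rho(\theta)/z)$. By (13), the posterior mean is within $o_P(\rho(\theta))$ of $\theta$ both at the start of window $i$ and at $t=\lfloor t^*\rfloor$. The pair chosen in Step 2 therefore satisfies
$$\operatorname{dist}_V(\mu_t,G(\zeta')^c)\ge(1-\alpha-o_P(1))\,\rho(\theta).$$
Moreover, $\Lambda_t\succeq\lambda^{-1}(1-\alpha)(t-\eta S_i-k)V$ and $t^*-\eta S_i\ge(1+\eta^2)\lambda'z^2\tau$. Thus (12) holds with $c'=\eta^2/2$, with probability tending to one. □

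We use the Darling–Erdős theorem in its Brownian form. For a standard Brownian motion $B$, as $z\to\infty$,
$$P\big(|B_t|<z\sqrt t\text{ for all }t\in[t_1,t_2]\big)=\exp\big(-z\phi(z)\log(t_2/t_1)\big)+o(1). \tag{14}$$
By scaling and monotonicity, the error is uniform in $0<t_1<t_2$.

**Lemma A.5** (Early stopping). *Fix $\theta_0\in J$ and $w$, and put $\theta=\theta_0+\epsilon w$. Then*
$$P_\theta(T>\eta S_2)\le e^{-4s(1-1/\gamma(\theta_0))}+o(1).$$

*Proof.* The claim is trivial if $s_0=0$ or $\gamma=1$. Otherwise $z^2=O(\log\log(1/\epsilon))$. Fix $q\in(1,\gamma)$ and a small $\beta>0$. Consider the multiples $t$ of $d$ with
$$\frac{\log t}{\log(1/\epsilon)}\in[2/q+\beta,\ 2-\beta]\setminus(1-\beta,1+\beta). \tag{15}$$
For such $t$, the windows account for a fraction $O(\epsilon^{\beta/2})$ of the first $t$ rounds. Hence $\lambda\Lambda_t/t=V_0+O(\epsilon^{\beta/2})$.

Let $\tilde x_j$ be the uninterrupted cyclic sequence of basis arms. At multiples of $d$, the process
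$$B_t=\frac{\sum_{j\le t}(a^\top V_0^{-1}\tilde x_j)\,\omega_j}{\sqrt\lambda\,\|a\|_{V_0^{-1}}}$$
has the law of Brownian motion. Extend it to all times by independent Brownian bridges.

With probability tending to one, $|\sum_{j\le t}\tilde x_j\omega_j|\le\sqrt t\log(1/\epsilon)$ for all $t\le\epsilon^{-2}$. The first window changes this sum by $O_P(\sqrt{S_1})$. By (2), with probability tending to one and uniformly over (15),
$$\frac{a\cdot(\mu_t-\theta_0)}{\|a\|_{\Lambda_t^{-1}}}=\frac{B_t}{\sqrt t}+O(\epsilon^{\beta/4}),\qquad|\mu_t-\theta_0|\le\frac{C\log(1/\epsilon)}{\sqrt t}.$$
The oscillation of $B_t/\sqrt t$ between consecutive multiples of $d$ is also $O(\epsilon^{\beta/4})$, in the same sense.

Suppose $B_t/\sqrt t\ge z+z^{-2}$ at some time in (15). At a neighbouring multiple of $d$, the half-space $\{\theta':a\cdot(\theta'-\theta_0)<0\}$ has posterior probability at most
$$\Phi(-z-z^{-2}/2)\le\delta(1-c/z).$$
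The set $\{|\theta'-\theta_0|>\epsilon^{1/q+\beta/4}\}$ has posterior probability at most $\exp(-c\epsilon^{-\beta/2})=o(\delta/z)$. Outside these two sets, $\Delta_{\theta'}(x^+)=O(\epsilon^{1+q\beta/4})<\epsilon$. So the algorithm has stopped. A crossing of $-z-z^{-2}$ works in the same way with $x^-$.

By (4) and (14), an interval of exponents of length $\ell$ contains no crossing with probability $e^{-2s\ell}+o(1)$. If $s_0=\infty$, one subinterval of (15) proves the lemma. Otherwise, allowing for a crossing in the omitted interval,
$$\limsup P_\theta(T>\eta S_2)\le e^{-4s_0(1-1/q-\beta)}+\big(1-e^{-4s_0\beta}\big).$$
Let $\beta\to0$ and $q\uparrow\gamma$. □

*Proof of the upper bound in (7).* Fix $\alpha$ and $\beta$, and take $K,F,L$ from Lemma A.2. Put $Y=\epsilon\tau+1+|\theta|^2$. For $K'>0$, Lemma A.3 gives
$$\mathbb E_\theta(T/S_1-K')_+\le C\min\{Y,Y^2/K'\}\le C(\epsilon\tau-K)_++C(K+1+|\theta|^2)^2/K'.$$
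Choose $K'$ so large that the expectation of the right side over $U^c$ is at most $C\beta+o(1)$. For $\eta\le1/K'$, Lemmas 4.1(a) and A.4 give
$$\limsup\mathbb E\min\{T/S_1,K'\}\le\lambda'\mathcal C/2+2\eta.$$
Therefore $\limsup\mathbb E[T;U^c]/S_1\le\lambda'\mathcal C/2+2\eta+C\beta$.

Since $\epsilon^2\tau\le C$, Lemma A.4 with $i=2$ applies throughout $U$ once $\eta$ is small. Together with Lemmas A.3 and A.5, it gives, at $\theta=\theta_0+\epsilon uv_i$,
$$\mathbb E_\theta T/S_2\le e^{-4s(1-1/\gamma)}\,\lambda'\epsilon^2\tau(\theta)+3\eta+o(1).$$
The left side is bounded, so we may integrate using (10) and Lemma 4.1(b):
$$\mathbb E[T;U]/S_1\le\frac{\lambda'}2\int_Je^{-4s(1-1/\gamma)}d\mathsf t+C_{F,L}\,\eta+o(1).$$
Finally, $\bar N\le(2+o(1))\,\mathbb ET/(\lambda S_1)$ by (4). Let $\eta$, $\beta$ and $\alpha$ tend to zero, in that order. □

### A.6. Lower Bounds

Take an arbitrary strategy for each $(\epsilon,\delta)$. Write $\mu=\mu_T$ and $\Lambda=\Lambda_T$. The vector $g=\Lambda^{1/2}(\theta-\mu)$ is standard normal and independent of $\mathcal F_T$.

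Every half-space disjoint from $G(\zeta)$ has posterior probability at most $\delta$. Hence
$$\{\theta':\|\theta'-\mu\|_\Lambda<z\}\subset G(\zeta). \tag{16}$$
Fix $t_0$ with $t_0V_0\succeq\lambda I$. Then $\Lambda\preceq\lambda^{-1}(T+t_0)V$ for some $V\in\mathcal V$. By (6), (16) and the triangle inequality,
$$T+t_0\ge\lambda\,(z-|g|)_+^2\,\tau(\theta). \tag{17}$$

**The case $\delta\le\epsilon^2$.** By (17) and independence,
$$\lambda\,\mathbb E[\tau;|g|\le z-1]\le\mathbb E[T+t_0]\ \mathbb E\big[(z-|g|)^{-2};|g|\le z-1\big]=(1+o(1))\frac{\mathbb E[T+t_0]}{z^2}.$$
Also $\mathbb E[\tau;|g|>z-1]\le C\epsilon^{-2}\delta^{1-o(1)}=o(1/\epsilon)$. With Theorem 4.2, this proves the lower bound in Proposition 6.3 and the first case of Theorem 6.1(b).

**The curvature term.** For any fixed $F$ and $L$, we have $P(U)\to0$. So (17), Lemma 4.1(a) and Fatou's lemma give
$$\liminf\frac{2\,\mathbb E[T;U^c]}{\lambda S_1}\ge\mathcal C. \tag{18}$$
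This proves the lower bound in (7) when $s_0=\infty$.

It remains to bound the cost inside tubes when $s_0<\infty$. Tubes over disjoint compact sets are disjoint for small $\epsilon$, so their costs add. We may therefore treat one hyperplane at a time.

**Setup for one hyperplane.** Let $F\subset\nu^\perp$, where $|\nu|=1$, and let $U$ be its tube. Write $\theta=\theta^\perp+u\nu$, and put $m(E)=\int_E\varphi\,dA$ for $E\subset\nu^\perp$. Under the prior,
$$P(u\in dw,\ \theta^\perp\in E)=e^{-w^2/2}\,m(E)\,dw. \tag{19}$$
Under $P_T$, the variable $u$ is normal with mean $\bar u=\nu\cdot\mu$ and standard deviation $\sigma=\|\nu\|_{\Lambda^{-1}}\le1$. Let $f$ be its density, and put $Z=(u-\bar u)/\sigma$. Then $W=|g|^2-Z^2$ has law $\chi^2_{d-1}$ and is independent of $(\mathcal F_T,u)$.

For an event $E$, define
$$\mathsf d_w(E)=\mathbb E\big[f(w)\,P_T(E\mid u=w)\big].$$
This is the density of $P(E,\,u\in dw)$. All estimates below are uniform over almost every $|w|\le L\epsilon$.

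**Lemma A.6.** *For $b\ge1$ and $\sigma_0>0$, we have $\mathsf d_w(|Z|\ge b,\ \sigma_0\le\sigma\le2\sigma_0)\le Cb\phi(b)$.*

*Proof.* For an integer $j\ge0$, consider the $\mathcal F_T$-event on which $\sigma\in[\sigma_0,2\sigma_0]$ and $b+j\le|w-\bar u|/\sigma<b+j+1$. On it, $f(w)\le\phi(b+j)/\sigma_0$, and $|u-w|\le2(b+j+2)\sigma_0$ with posterior probability at least $1/2$. The prior density of $u$ is bounded, so this event has probability at most $C(b+j)\sigma_0$. Sum over $j$. □

Fix $\eta\in(0,1)$, and let
$$\mathcal E=\{\theta\in U,\ T+t_0<(1-\eta)^2\lambda z^2\tau(\theta)\}$$
be the event of stopping early inside the tube. On $\mathcal E$, (17) gives $|g|>\eta z$. Also $\sigma\ge c\epsilon/z$ there, because $\sigma^{-2}\le1+R^2T/\lambda$.

We may discard $\{W>\sqrt z\}$, which has density $o(1)$. On the rest of $\mathcal E$ we have $|Z|\ge\eta z/2$. By Lemma A.6, any $O(\log z)$ dyadic ranges of $\sigma$ then contribute $o(1)$. In particular, we may assume
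$$\sigma\ge z^5\epsilon. \tag{20}$$

**Straight ties with $s_0=0$.** We claim that $|g|\ge z-1/z$ on the remaining event. Otherwise, (16) gives $\theta\pm v\in G(\zeta)$ for $v=\Lambda^{-1}\nu/(z\sigma)$. The two arms that tie at $\theta^\perp$ have regret $O(\epsilon)$ at $\theta$. Hence (8) gives
$$2\epsilon>|a\cdot v|-O(\epsilon)=|a|\sigma/z-O(\epsilon),$$
which contradicts (20).

For fixed $K$, it follows that either $W>K$ or $|Z|\ge z-(K+2)/z$. There are $O(\log(1/\epsilon))$ dyadic ranges of $\sigma$. Lemma A.6 and (4) now give
$$\mathsf d_w(\mathcal E)\le P(\chi^2_{d-1}>K)+C_Ks+o(1).$$
Since $s\to0$ and $K$ is arbitrary, $P(\mathcal E)=o(\epsilon)$. Thus $\epsilon\,\mathbb E[\tau;\mathcal E]\to0$.

By the definition of $\mathcal E$ and (11), the tube contributes at least $\mathsf t(F)$ to $\liminf\bar N$ as $L\to\infty$ and $\eta\to0$. With (18), this proves the second case of Theorem 6.1(b). Applied to the facets, it also proves the lower bound in (7) when $s_0=0$.

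**Ties between corners with $0<s_0<\infty$.** Now $z^2=O(\log\log(1/\epsilon))$. Let $F$ be a compact subset of the relative interior of a facet $\Sigma$. We prove
$$\mathsf d_w(\mathcal E)\le(1-e^{-4s_0})\,m(\Sigma)+o(1). \tag{21}$$

*Step 1: the form of an early stop.* Choose $r_0\in(0,1]$ such that $h(\theta')=\max_\pm x^\pm\cdot\theta'$ within distance $3r_0$ of $F$. By Lemma A.6, the event $\{|Z|\ge z+r_0/2,\ \sigma\ge z^5\epsilon\}$ has density $O(se^{-zr_0/2})=o(1)$, so we discard it.

On the rest of $\mathcal E$ we have $|g|<z+r_0$. Since $\Lambda\succeq I$, it follows that $|\mu|\le2z$. By (16), some $\theta'\in G(\zeta)$ also lies within distance $r_0$ of $\theta$. For every $|v|\le r_0$,
$$\zeta\cdot v\le h(\theta'+v)-h(\theta')+\epsilon\le\max_\pm x^\pm\cdot v+\epsilon.$$
By separation, $\zeta$ is within $\epsilon/r_0$ of $[x^-,x^+]$. For one endpoint $\xi$ we therefore have $\zeta-\xi=c'\nu+O(\epsilon)$, with $|c'|\ge|a|/2$.

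Inclusion (16) implies $z\|\zeta-\xi\|_{\Lambda^{-1}}\le\epsilon+(\zeta-\xi)\cdot\mu$. Hence $|\bar u|\ge z\sigma-O(z\epsilon)$. In view of (20), the remaining part of $\mathcal E$ lies in the $\mathcal F_T$-event
$$\mathcal B=\big\{|\mu|\le2z,\quad\operatorname{dist}(\zeta,[x^-,x^+])\le\epsilon/r_0,\quad z-z^{-2}\le|\bar u|/\sigma\le z+2\big\}.$$

*Step 2: splitting into scales.* Fix an integer $n>4s_0$. For $1\le j\le n$, define
$$\mathcal B_j=\mathcal B\cap\{z^5\epsilon^{j/n}\le\sigma\le z^{-5}\epsilon^{(j-1)/n}\},\qquad\ell_j=\mathsf d_w(\mathcal B_j,\ \theta^\perp\in F).$$
These events are disjoint and omit only $O(\log z)$ dyadic ranges of $\sigma$ in $[z^5\epsilon,1]$. Thus $\mathsf d_w(\mathcal E)\le\sum_j\ell_j+o(1)$.

Define
$$\Psi_j(u)=\frac{\mathbf 1\{\epsilon^{j/n}<|u|\le\epsilon^{(j-1)/n}\}}{|u|},\qquad I_n=\int\Psi_j=\frac{2\log(1/\epsilon)}n.$$
Let $F'=\{\theta'\in\nu^\perp:\Delta_{\theta'}(x^+)\le1/z\}$. These sets decrease to $\Sigma$ as $z\to\infty$. By (19),
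$$\mathbb E[\Psi_j(u);\ \theta^\perp\in F']\le(m(\Sigma)+o(1))\,I_n. \tag{22}$$
We bound from below the contributions of $\mathcal B_1,\dots,\mathcal B_j$ to the left side.

*Step 3: the contribution of $\mathcal B_j$.* On $\mathcal B_j$, the event $\{\theta\in G(\zeta),\ |g|\le\sqrt z\}$ has posterior probability $1-o(1)$. On that event, $|u|=(1+o(1))z\sigma$, so $u$ lies in the support of $\Psi_j$ and $|u|\le2z^{-4}$. Also $|\theta|\le3z$, and therefore
$$h(\theta)\le\max_\pm x^\pm\cdot\theta+O(z\epsilon).$$
Together, these bounds show that $\theta^\perp\in F'$.

On $\mathcal B_j$ we also have $f(w)\le(1+o(1))\phi(z)/\sigma$. The contribution of $\mathcal B_j$ to (22) is consequently at least
$$(1-o(1))\,\mathbb E\Big[\frac1{z\sigma};\mathcal B_j\Big]\ge(1-o(1))\frac{\ell_j}{z\phi(z)}.$$

*Step 4: the contribution of $\mathcal B_i$ for $i<j$.* Let $w'$ be in the support of $\Psi_j$. On $\mathcal B_i$ we have $|w'-w|/\sigma=O(z^{-5})$, so $f(w')=(1+o(1))f(w)$.

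The posterior law of $\theta$ given $u=w'$ is its law given $u=w$, translated by $\Lambda^{-1}\nu\,(w'-w)/\sigma^2$. This vector has length at most $|w'-w|/\sigma=O(z^{-5})$. Its projection onto $\nu^\perp$ therefore moves $F$ into $F'$. It follows that
$$\mathsf d_{w'}(\mathcal B_i,\ \theta^\perp\in F')\ge(1-o(1))\,\ell_i.$$
Integrating against $\Psi_j$ shows that $\mathcal B_i$ contributes at least $(1-o(1))\,\ell_iI_n$ to (22).

*Step 5: the recursion.* By (4), $z\phi(z)I_n\to4s_0/n$. Steps 3 and 4 turn (22) into
$$\ell_j\le\frac{4s_0}n\Big(m(\Sigma)-\sum_{i<j}\ell_i\Big)+o(1).$$
By induction,
$$m(\Sigma)-\sum_{j\le n}\ell_j\ge(1-4s_0/n)^n\,m(\Sigma)-o(1).$$
Letting $n\to\infty$ proves (21).

*Step 6: the cost.* The vector $a$ and the function $D$ are constant on the relative interior of $\Sigma$. Lemma 4.1(b), dominated convergence, (19) and (21) give
$$\liminf\epsilon\,\mathbb E[\tau;\{\theta\in U\}\setminus\mathcal E]\ge\big(m(F)-(1-e^{-4s_0})\,m(\Sigma)\big)\int_{-L}^L\frac{\|a\|_{\mathcal X}^2}{D(|a|t)^2}\,dt.$$
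As $F$ exhausts $\Sigma$ and $L\to\infty$, the right side tends to $\frac12e^{-4s_0}\mathsf t(\Sigma)$. On $\{\theta\in U\}\setminus\mathcal E$ we have $T+t_0\ge(1-\eta)^2\lambda z^2\tau$.

Sum over finitely many facets and add (18). Then let the collection of facets increase and let $\eta\to0$. This gives $\liminf\bar N\ge\mathcal C+e^{-4s_0}\mathcal T_0$, and completes the proof of Theorem 6.1. □
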